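\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\AG}{\mathcal{A}_G^+}

\begin{document}
\title{A Zero--One Law for Monotone Quasi-Values with Restricted Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kubena and Franek classified the groups $G\leq S_n$ for which the Shapley value is the only $G$-symmetric quasi-value. We determine how much freedom the other groups leave. Let $\diam(G)$ be the largest amount by which two monotone $G$-symmetric quasi-values can disagree on the payoff of one player in a monotone game of total worth~$1$. We compute $\diam(G)$ exactly for an explicit family of groups of iterated wreath product type, and show that it is $1-O((\log n)^2/n)$ for all remaining groups. For $n\geq 2^{26}$, it is therefore either $0$ or at least $1-1/\sqrt n$.

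If $G$ does not contain $A_n$, the largest deviation from the Shapley value, over the same quasi-values and games, is $1-O(2^{-\sqrt{2\log_2 n}})$. Each of the three error terms is of the best possible order for infinitely many~$n$.
\end{abstract}

\section{Introduction}
The Shapley value~\cite{Shapley} divides the worth of a cooperative game among its $n$ players. It is characterized by linearity, the null-player property, efficiency and symmetry. Operators with the first three properties are called quasi-values. Kubena and Franek~\cite{KF} asked what happens when symmetry is imposed only for the permutations in a group $G\leq S_n$. Their main theorem says that the Shapley value remains the only solution exactly when $G$ is $S_n$, or $A_n$ with $n>3$, or $PGL(2,5)$ acting on six points.

This leaves open how serious the failure of uniqueness is. One might hope that a large transitive group still determines the payoffs approximately, at least if we admit only \emph{monotone} quasi-values, which pay nonnegative amounts in monotone games. Weber~\cite{Weber} showed that these are the expected marginal contributions under a random order of arrival. They include the Owen value~\cite{Owen77}, and were studied further in~\cite{GM,CM}. Haimanko~\cite{Haimanko} described the quasi-values that are symmetric within infinite classes of players.

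On the side of group theory, the theorem of~\cite{KF} rests on the list of set-transitive groups~\cite{BP}. This list was extended to groups with few orbits on subsets in~\cite{Betz} and to weaker forms of homogeneity in~\cite{AC}. Cameron and Spiga~\cite{CS} classified, for $k\geq3$, the groups that are $k$-min-wise independent for every linear order. In our language, these force the Shapley payoffs in unanimity games of at most $k$ players. To our knowledge, none of these works estimates how far apart the payoffs can be for a general group.

Our contribution is a quantitative form of the classification in~\cite{KF}. We measure non-uniqueness by the largest difference $\diam(G)\in[0,1]$ between the payoffs that two monotone $G$-symmetric quasi-values give to one player in a monotone game of worth~$1$. Suppose that the players form a hierarchy with at least two levels, in which each unit of level $j$ has $b_j\geq4$ subunits, and that $G$ preserves the hierarchy and can independently perform any even permutation of the subunits of each unit. Then $\diam(G)=1-\min_j b_j/n$. Every other group except $S_n$ and $A_n$ has $\diam(G)\geq 1-8(\lceil\log_2 n\rceil+1)^2/n$.

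Consequently, if $n\geq2^{26}$ and $G$ does not contain $A_n$, there is a voting game in which the same player gets nothing from one monotone $G$-symmetric quasi-value and at least $1-1/\sqrt n$ from another. We identify all the groups for which this bound is attained. We also find the optimal rate for the distance from the Shapley value itself. The bounds for general groups depend on the classification of finite simple groups, through a theorem of Mar\'oti~\cite{Maroti}. They give no information for small $n$, and we have not optimized the threshold $2^{26}$.

Section~2 fixes the notation. In Section~3 we reduce the problem to colourings of the player set and prove the classification. Section~4 contains examples and the result on the distance from the Shapley value. Two statements about permutation groups are proved in the Appendix (Section~\ref{appendix}).

\section{Definitions and notation}
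\subsection{Cooperative games}
The player set $\Omega$ has $n\geq2$ elements, and logarithms are to base $2$. A \emph{game} is a map $v:2^\Omega\to\R$ with $v(\emptyset)=0$. It is \emph{monotone} if $v(S)\leq v(T)$ whenever $S\subseteq T$. Let $\mathcal M$ be the set of monotone games with $v(\Omega)=1$. The members of $\mathcal M$ with values in $\{0,1\}$ are the \emph{simple} (or voting) games. An example is the \emph{unanimity game} $u_R$, for $R\neq\emptyset$, which equals $1$ exactly on the supersets of $R$. Permutations act on games by $(g\cdot v)(S)=v(g^{-1}S)$.

\begin{definition}
A \emph{quasi-value} is a linear map $v\mapsto(\varphi_i(v))_{i\in\Omega}$ such that $\sum_i\varphi_i(v)=v(\Omega)$, and $\varphi_i(v)=0$ whenever $v(S\cup\{i\})=v(S)$ for all $S$. It is \emph{$G$-symmetric} if $\varphi_{gi}(g\cdot v)=\varphi_i(v)$ for all $g\in G$, and \emph{monotone} if $\varphi_i(v)\geq0$ for all $i$ and all monotone $v$. The set of monotone $G$-symmetric quasi-values is denoted by $\AG$.
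\end{definition}

An \emph{order} is a bijection $\pi:\{1,\ldots,n\}\to\Omega$, and $P_\pi(j)$ is the set of players preceding $j$. The \emph{marginal operator} of $\pi$ and its average over $G$ are
\[
(m_\pi)_j(v)=v(P_\pi(j)\cup\{j\})-v(P_\pi(j)),\qquad m^G_\pi=\frac1{|G|}\sum_{g\in G}m_{g\pi}.
\]
By Weber's theorem~\cite{Weber}, the monotone quasi-values are exactly the convex combinations of marginal operators. Since $(m_{g\pi})_{gj}(g\cdot v)=(m_\pi)_j(v)$, averaging such a combination over $G$ shows that $\AG$ is the convex hull of the operators $m_\pi^G$ (compare~\cite[Section~4.2]{KF}).

The \emph{Shapley value} $\Sh$ is the average of all $m_\pi$, and it lies in every $\AG$. Let $T_t$ be a random set containing each player independently with probability $t$. We will use Owen's formula~\cite{Owen72}
\begin{equation}\label{owen}
\Sh_i(v)=\int_0^1\mathbb E\,[v(T_t\cup\{i\})-v(T_t\setminus\{i\})]\,dt .
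\end{equation}

\begin{definition}
The \emph{diameter} and the \emph{deviation} of $G$ are
\[
\diam(G)=\max\,(\varphi_i(v)-\psi_i(v)),\qquad \dev(G)=\max\,|\varphi_i(v)-\Sh_i(v)|,
\]
where $\varphi,\psi\in\AG$, $v\in\mathcal M$ and $i\in\Omega$.
\end{definition}
Clearly $0\leq\dev(G)\leq\diam(G)\leq1$, and enlarging $G$ cannot increase either number.

\subsection{Group theory}
We write $G_i$ for the stabilizer of a point, $G_\beta$ for the setwise stabilizer of a set $\beta$, and $G_\beta^\beta$ for the group that $G_\beta$ induces on $\beta$. The parts of a $G$-invariant partition $\Sigma$ are called \emph{blocks}, and $G^\Sigma$ is the group induced on $\Sigma$. The partition is \emph{nontrivial} if $1<|\Sigma|<n$. A transitive group with no nontrivial invariant partition is \emph{primitive}. The wreath product $S_b\wr S_d$ is the full stabilizer of a partition into $d$ blocks of size $b$.

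\begin{definition}
Let $h\geq1$ and $b_1,\ldots,b_h\geq4$. A group $G$ is \emph{hierarchical} of \emph{shape} $(b_1,\ldots,b_h)$ if there are $G$-invariant partitions $\Sigma_0,\ldots,\Sigma_h$ such that:
\begin{itemize}
\item $\Sigma_0$ consists of singletons and $\Sigma_h=\{\Omega\}$;
\item for $j\geq 1$, each $\gamma\in\Sigma_j$ is a union of $b_j$ blocks of $\Sigma_{j-1}$, its \emph{children};
\item every even permutation of the children of any $\gamma\in\Sigma_j$ is induced by an element of $G$ that fixes each of the other blocks of $\Sigma_{j-1}$ setwise.
\end{itemize}
\end{definition}
Such groups are transitive. Iterated wreath products of symmetric and alternating groups of degrees at least $4$ are examples. For $h=1$ we get just $S_n$ and $A_n$.

We write $X\preceq S$ if $gX\subseteq S$ for some $g\in G$.
\begin{definition}
The \emph{cost} of a pair $(X,Y)$ of nonempty subsets of $\Omega$ is $|X|+|Y|-2$. The pair is \emph{separated} if there is $B\subseteq\Omega$ with $X\not\preceq B$ and $Y\not\preceq\Omega\setminus B$. It is \emph{disjoint} if $X\cap Y=\emptyset$.

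A nonempty set $Z\subseteq\Omega$ is \emph{$k$-universal} if, whenever $x\in X\subseteq\Omega$, $|X|\leq k$ and $z\in Z$, some $g\in G$ satisfies $gx=z$ and $gX\subseteq Z$.
\end{definition}
Finally, put
\[
\theta(X)=\Pr[X\preceq T_{1/2}],\qquad \kappa(X)=\int_0^1\Pr[X\not\preceq T_t]\,dt .
\]
If $X$ has $N$ images under $G$, then $\theta(X)\leq N2^{-|X|}$. If $\theta(X)+\theta(Y)<1$, then $B=T_{1/2}$ separates $(X,Y)$ with positive probability. This is the random colouring argument of Erd\H os~\cite{Erdos}.

\section{Diameter of monotone $G$-symmetric quasi-values}
Let $G$ be transitive, $i\in\Omega$, and let $v$ be a $G_i$-invariant simple game. For $j\in\Omega$ and $P\subseteq\Omega\setminus\{j\}$, choose $g\in G$ with $gj=i$ and put
\[
\tau(j,P)=v(gP)+v(gP\cup\{i\})\in\{0,1,2\}.
\]
This does not depend on the choice of $g$. Since $v$ is monotone,
\begin{equation}\label{mono}
\tau(j,P)\leq\tau(j',P')\quad\text{if $gj=j'$ and $gP\subseteq P'$ for some $g\in G$.}
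\end{equation}
The \emph{type} of $j$ in an order $\pi$ is $\tau(j,P_\pi(j))$. Players of type $1$ are called \emph{pivotal}.

\begin{lemma}\label{reduce}
The maxima defining $\diam(G)$ and $\dev(G)$ are attained at quasi-values of the form $m^G_\pi$ and at a $G_i$-invariant simple game $v$. For transitive $G$ and any such game, $n\cdot(m_\pi^G)_i(v)$ is the number of players pivotal in $\pi$.
\end{lemma}
\begin{proof}
Averaging $v$ over $G_i$ does not change $\varphi_i(v)$ for any $\varphi\in\AG$. A $G_i$-invariant game $v\in\mathcal M$ is a convex combination of the indicators of $\{S:v(S)\geq t\}$, $0<t\leq1$, which are $G_i$-invariant simple games. The maximized expressions are convex in each of $\varphi,\psi,v$, so the first claim follows. Next, $(m_{g\pi})_i(v)$ is $1$ if $g^{-1}i$ is pivotal in $\pi$, and $0$ otherwise. For transitive $G$, each player equals $g^{-1}i$ for exactly $|G|/n$ elements $g$. $\square$
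\end{proof}

Our lower bounds for transitive groups all come from one family of games.

\begin{lemma}\label{game}
Let $G$ be transitive, $i\in\Omega$, and let $(X,Y)$ be a disjoint pair of cost $\ell$. There are a simple game $w$ and $\varphi\in\AG$ such that
\[
\varphi_i(w)\geq1-\ell/n,\qquad 1-\kappa(X)-\kappa(Y)\leq\Sh_i(w)\leq\theta(X)+\theta(Y).
\]
If the pair is separated, there is also $\psi\in\AG$ with $\psi_i(w)=0$.
\end{lemma}
\begin{proof}
For $P\subseteq\Omega\setminus\{i\}$, put $w(P\cup\{i\})=1$ if $X\preceq P\cup\{i\}$, and put $w(P)=1$ if, in addition, $Y\not\preceq\Omega\setminus P$. All other values are $0$. This is a $G_i$-invariant simple game, and
\[
\tau(j,P)=1\quad\Longleftrightarrow\quad X\preceq P\cup\{j\}\ \text{ and }\ Y\preceq\Omega\setminus P.
\]
If $\pi$ begins with $X$ and ends with $Y$, the players in positions $|X|,\ldots,n-|Y|+1$ are pivotal. So we may take $\varphi=m_\pi^G$.

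Suppose that $B$ separates the pair, and let the order $\sigma$ begin with $B$. For $j\in B$ we have $P_\sigma(j)\cup\{j\}\subseteq B$, and for $j\notin B$ we have $\Omega\setminus P_\sigma(j)\subseteq\Omega\setminus B$. Nobody is pivotal, and we may take $\psi=m^G_\sigma$.

The integrand in (\ref{owen}) is the probability that both $X\preceq T_t\cup\{i\}$ and $Y\preceq(\Omega\setminus T_t)\cup\{i\}$. As $\Omega\setminus T_t$ is distributed like $T_{1-t}$, the union bound gives the lower estimate for $\Sh_i(w)$. For $t\leq1/2$, the integrand is at most $\Pr[X\preceq T_{1/2}\mid i\in T_{1/2}]\leq2\theta(X)$. For $t\geq1/2$ it is likewise at most $2\theta(Y)$. This gives the upper estimate. $\square$
\end{proof}

\begin{lemma}\label{lift}
Let $G$ be transitive, $\Sigma$ a nontrivial invariant partition and $\beta\in\Sigma$. If $G^\Sigma$ or $G_\beta^\beta$ has a separated pair of cost $\ell$, then $G$ has a disjoint separated pair of cost $\ell$. In particular, $G$ has disjoint separated pairs of costs $|\Sigma|$ and $|\beta|$.

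A hierarchical group of shape $(b_1,\ldots,b_h)$ has a separated pair of cost $b_j$ for each $j$, which can be chosen disjoint if $h\geq2$.
\end{lemma}
\begin{proof}
Given a pair for $G^\Sigma$, replace each block in it by one of its points, using different points for $X$ and for $Y$. The union of the blocks in the separating set separates the new pair.

Given a pair $(X,Y)$ for $G_\beta^\beta$, separated by $B_0\subseteq\beta$, list the blocks as $g_1\beta,\ldots,g_d\beta$ and put $B=\bigcup_k g_kB_0$. If $gX\subseteq B$ and $g\beta=g_k\beta$, then $g_k^{-1}g\in G_\beta$ maps $X$ into $B_0$, which is impossible. Similarly, $Y\not\preceq\Omega\setminus B$. Replacing $Y$ by an image in another block makes the pair disjoint.

Any group of degree $d\geq2$ has a separated pair of cost $d$: take $|B|=1$, $|X|=2$ and $|Y|=d$. This gives the costs $|\Sigma|$ and $|\beta|$. The last claim follows by induction on $h$, because $G^{\Sigma_1}$ is hierarchical of shape $(b_2,\ldots,b_h)$ when $h\geq 2$. $\square$
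\end{proof}

In the opposite direction, a large diameter yields a colouring of the players.

\begin{lemma}\label{colour}
Let $G$ be transitive and $\diam(G)=1-\ell/n>0$. Then $\ell$ is an integer, and there are integers $a,a'\geq0$ and a decomposition $\Omega=\Omega_0\sqcup\Omega_1\sqcup\Omega_2$ such that $a+a'+|\Omega_1|\leq\ell$, no subset of $\Omega_0$ is $(a+1)$-universal, and no subset of $\Omega_2$ is $(a'+1)$-universal.
\end{lemma}
\begin{proof}
By Lemma~\ref{reduce}, $\diam(G)=(m_\pi^G)_i(v)-(m_\sigma^G)_i(v)$ for a $G_i$-invariant simple game $v$, and $\ell$ is an integer. Let $\Omega_k$ be the set of players of type $k$ in $\sigma$. Let $x$ and $y$ be the first and the last pivotal player in $\pi$. Let $a$ be the number of predecessors of $x$, and $a'$ the number of successors of $y$. Counting pivotal players gives $n-\ell\leq n-a-a'-|\Omega_1|$.

Suppose that $Z\subseteq\Omega_0$ is $(a+1)$-universal, and let $z$ be its last member in $\sigma$. Some $g\in G$ sends $x$ to $z$ and $P_\pi(x)$ into $Z\setminus\{z\}\subseteq P_\sigma(z)$. By (\ref{mono}), $z$ has type at least $1$, a contradiction. Suppose that $Z\subseteq\Omega_2$ is $(a'+1)$-universal, and let $z$ be its first member in $\sigma$. Some $g$ sends $y$ to $z$ and $\Omega\setminus P_\pi(y)$ into $Z$. Then $P_\sigma(z)\subseteq gP_\pi(y)$, so $z$ has type at most $1$, again a contradiction. $\square$
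\end{proof}

We can now state the classification. Part (a) transfers the theorem of~\cite{KF} to monotone quasi-values; the new content is in (b) and (c).

\begin{theorem}\label{main}
Let $G\leq S_n$ and $s=\lceil\log n\rceil+1$.
\begin{itemize}
\item[(a)] $\diam(G)=0$ exactly when $G=S_n$, or $G=A_n$ with $n>3$, or $n=6$ and $G$ is $PGL(2,5)$ acting on the projective line.
\item[(b)] If $G$ is hierarchical of shape $(b_1,\ldots,b_h)$ with $h\geq2$, then
\[
\diam(G)=1-\frac{\min_j b_j}{n}.
\]
\item[(c)] If $G$ is not hierarchical, then $\diam(G)\geq1-8s^2/n$. If $G$ is intransitive, then $\diam(G)=1$.
\end{itemize}
The lower bounds in (b) and (c) are achieved by a difference $\varphi_i(v)-\psi_i(v)$ in which $v$ is simple and $\psi_i(v)=0$.
\end{theorem}
\begin{proof}
(a) By~\cite[Theorem~2]{KF}, the listed groups are exactly those with no $G$-symmetric quasi-value $\varphi\neq\Sh$. Suppose that such a $\varphi$ exists. By linearity and the null-player property, $\varphi_i$ is a linear combination of the functionals $v(P\cup\{i\})-v(P)$, $P\subseteq\Omega\setminus\{i\}$. All of them occur in $\Sh_i$ with positive coefficients. Hence $\Sh+\delta(\varphi-\Sh)\in\AG$ for small $\delta>0$. This quasi-value differs from $\Sh$ on some $u_R$, since these games form a basis. So $\diam(G)>0$.

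(b) Put $q=\min_j b_j$ and write $\diam(G)=1-\ell/n$. Lemmas~\ref{lift} and~\ref{game} give $\ell\leq q$. Suppose that $\ell<q$ and apply Lemma~\ref{colour}, so that $q\geq a+a'+|\Omega_1|+1$.

We define \emph{$k$-trees} recursively. The only $k$-tree of a singleton is the singleton itself. A $k$-tree of a larger block is a union of $k$-trees of $k$ distinct children, one for each. We claim that for $j\geq1$, every block of $\Sigma_j$ has an $(a+1)$-tree inside $\Omega_0$ or an $(a'+1)$-tree inside $\Omega_2$. At least $a+a'+1$ of its children have one of these two properties: for $j=1$ take the children outside $\Omega_1$, and for $j>1$ use induction. Thus $a+1$ children have the first property or $a'+1$ have the second, proving the claim.

To reach a contradiction, it suffices to show that a $k$-tree $Z$ of $\Omega$ is $k$-universal. Let $x\in X$, $|X|\leq k$ and $z\in Z$. For $j=h,\ldots,0$, we find $g\in G$ such that every block of $\Sigma_j$ meeting $gX$ meets $Z$, and $gx$ and $z$ lie in the same block of $\Sigma_j$. For $j=h$, take the identity.

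Given $g$ for some $j\geq1$, consider a block $\gamma\in\Sigma_j$ meeting $gX$. At most $k$ of its children meet $gX$, and exactly $k$ meet $Z$. Choose a permutation of the children that sends the former into the latter and, if $gx\in\gamma$, sends the child containing $gx$ to the child containing $z$. It can be made even. Indeed, at least three children avoid $gx$; two of them both meet or both miss $gX$, and we may swap these first. So the permutation is induced by an element of $G$ fixing the other blocks of $\Sigma_{j-1}$. Composing $g$ with these elements, one for each $\gamma$, completes the step to $j-1$. The case $j=0$ is universality.

(c) Let $G$ be intransitive, $O$ a smallest orbit, $i\in O$ and $R=(\Omega\setminus O)\cup\{i\}$. Then $(m_\pi^G)_i(u_R)$ is $1$ if $\pi$ ends with $O$, and $0$ if $\pi$ begins with $O$.

Now let $G$ be transitive and not hierarchical. If $n\leq8s^2$, the bound is trivial (take $v=u_{\{j\}}$ with $j\neq i$). Otherwise, Theorem~\ref{groups} in the Appendix provides a disjoint separated pair of cost at most $8s^2$, and Lemma~\ref{game} applies. $\square$
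\end{proof}

\begin{theorem}\label{gap}
Let $n\geq2^{26}$ and let $G\leq S_n$ be different from $S_n$ and $A_n$. There are a simple game $v$, a player $i$ and $\varphi,\psi\in\AG$ such that
\[
\psi_i(v)=0\quad\text{and}\quad\varphi_i(v)\geq1-1/\sqrt n .
\]
Moreover, $\diam(G)=1-1/\sqrt n$ if and only if $n$ is a square and $G$ is hierarchical of shape $(\sqrt n,\sqrt n)$.
\end{theorem}
\begin{proof}
For $n\geq2^{26}$ we have $8s^2<8(\log n+2)^2<\sqrt n$. So Theorem~\ref{main}(c) gives a strict inequality for non-hierarchical groups. In Theorem~\ref{main}(b), $n=b_1\cdots b_h$ with $h\geq2$. Hence $\min_jb_j\leq\sqrt n$, with equality exactly for the shape $(\sqrt n,\sqrt n)$. $\square$
\end{proof}

\section{Consequences}
\subsection{Examples}
The first two examples revisit groups considered in~\cite{KF}. The other two show the limits of Theorems~\ref{main} and~\ref{gap}.

\medskip\noindent
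{\bf Example 1.} (Castes) If the players are split into at least two castes and can be permuted only within them, the diameter is $1$. If there are $d\geq4$ castes of equal size $b\geq4$, and whole castes may also be exchanged, the group is $S_b\wr S_d$. The diameter drops only to $1-1/\max(b,d)$.

\medskip\noindent
{\bf Example 2.} (Cyclic group) Let $C_n$ rotate $\{1,\ldots,n\}$, where $n\geq5$. The set of even numbers separates $X=\{1,2\}$ and $Y=\{3,4,5\}$. Hence $\diam(C_n)\geq1-3/n$.

\medskip\noindent
{\bf Example 3.} (Small degree) Theorem~\ref{gap} needs some lower bound on $n$. Let $G=PSL(2,8)$ act on nine points. The point stabilizer $AGL(1,8)$ is transitive on the $k$-subsets of the other eight points for all $k\neq4$. So the type of a player depends only on the position in the order, except in the fifth position. Lemma~\ref{reduce} and Theorem~\ref{main}(a) give $\diam(G)=1/9$.

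\medskip\noindent
{\bf Example 4.} (Rows and columns) The error term in Theorem~\ref{main}(c) has the right order. Let $G=S_q\times S_q$ act on $\Omega=U\times V$, where $|U|=|V|=q$ is large. This group contains no $3$-cycle, so it is not hierarchical. We show that
\[
\diam(G)\leq1-(r^2-1)/n,\qquad\text{where } r=\lfloor(\log n)/64\rfloor .
\]
Otherwise Lemma~\ref{colour} applies with $\ell\leq r^2-2$, and one of $\Omega_0,\Omega_2$ has at least $q^2/3$ elements. It therefore suffices to find an $(r^2-1)$-universal set inside any $E\subseteq U\times V$ with $|E|\geq q^2/3$. We regard $E$ as a bipartite graph and use the two-sided form of dependent random choice~\cite{AKS,FS}. Tuples below may have repeated entries.

Choose $4r$ independent uniform vertices of $V$. By convexity, their common neighbourhood has expected size at least $q3^{-4r}\geq q^{4/5}$. The expected number of $3r$-tuples in it with fewer than $q^{1/4}$ common neighbours is at most $q^{3r}(q^{-3/4})^{4r}=1$. Delete a vertex from each such tuple. For some choice, this leaves a set $U'\subseteq U$ of size at least $q^{4/5}-1>q^{3/4}$, in which every $3r$-tuple has at least $q^{1/4}$ common neighbours.

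Let $V'$ be the common neighbourhood of $2r$ independent uniform vertices of $U'$. Every $r$-tuple in $U'$ has at least $q^{1/4}$ common neighbours in $V'$. The expected number of $r$-tuples in $V'$ with fewer than $q^{1/4}$ common neighbours in $U'$ is less than $q^r(q^{-1/2})^{2r}=1$. Fix a choice for which there are none, and put $Z=E\cap(U'\times V')$.

Let $x\in X\subseteq\Omega$, $|X|<r^2$ and $z\in Z$. A bipartite graph of minimum degree at least $r$ has at least $r^2$ edges. So the vertices covered by $X$ can be ordered with at most $r-1$ earlier neighbours each. After moving the two ends of $x$ to the front, each vertex has at most $r$ earlier neighbours. Map $x$ to $z$, and map the remaining vertices in turn to unused vertices of $U'$ or $V'$ adjacent to the images of their earlier neighbours. This is possible because $r^2\leq q^{1/4}$. The embedding extends to an element of $G$, so $Z$ is $(r^2-1)$-universal.

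\subsection{Distance from the Shapley value}
The triangle inequality gives only $\dev(G)\geq\diam(G)/2$. In fact the deviation also tends to $1$, but in the worst case much more slowly than the diameter.

\begin{theorem}\label{deviation}
Put $\lambda=\sqrt{2\log n}$. There is an absolute constant $C$ such that every $G\leq S_n$ not containing $A_n$ satisfies
\[
\dev(G)\geq1-C\,2^{-\lambda}.
\]
Conversely, if $n$ is sufficiently large and divisible by $b=\lceil\lambda\rceil$, then
\[
\dev(S_b\wr S_{n/b})\leq1-2^{-\lambda}/160 .
\]
There are infinitely many such $n$.
\end{theorem}
\begin{proof}
\emph{The lower bound.} We may assume that $n$ is large. Put $\varepsilon=2^{-\lambda}=n^{-o(1)}$. If $G$ is intransitive, the game $u_R$ from the proof of Theorem~\ref{main}(c) has $\Sh_i(u_R)=1/|R|\leq2/n$, so $\dev(G)\geq1-2/n$. If $G$ is primitive, Lemma~\ref{primitive} in the Appendix and Lemma~\ref{game} give $\dev(G)\geq1-(8s^2+1)/n$, where $s=\lceil\log n\rceil+1$. Otherwise we may enlarge $G$ to $S_b\wr S_d$ with $b,d\geq2$ and $bd=n$. We apply Lemma~\ref{game} in three cases.

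First let $b\leq\lambda$. Let $X$ consist of $\lfloor b/2\rfloor+1$ points of one block, and $Y$ of $k=\lceil b/2\rceil+1$ points of another. A set with $\lfloor b/2\rfloor$ points in each block separates them. Since $b\leq 2^k$ and $k\leq(\lambda+3)/2$, both $\kappa(X)$ and $\kappa(Y)$ are at most
\[
\int_0^1(1-t^k)^d\,dt\leq d^{-1/k}\int_0^\infty e^{-x^k}dx\leq2n^{-1/k}\leq2^{1-\lambda^2/(\lambda+3)}\leq16\varepsilon .
\]
Thus $\Sh_i(w)-\psi_i(w)\geq1-32\varepsilon$.

Next let $d\leq n^{1/3}$. Take disjoint sets $X,Y$ of sizes $\lfloor d/2\rfloor+1$ and $\lceil d/2\rceil+1$, each with at most one point per block. A union of $\lfloor d/2\rfloor$ blocks separates them. Both have an image in any set that meets all blocks. So $\kappa(X)$ and $\kappa(Y)$ are at most $d\int_0^1(1-t)^b\,dt\leq n^{-1/3}$, and $\Sh_i(w)-\psi_i(w)\geq1-2n^{-1/3}$.

Finally let $b>\lambda$ and $d>n^{1/3}$. Let $X,Y$ be disjoint unions of $a=\lceil2\varepsilon d\rceil$ blocks each. The number of blocks inside $T_{1/2}$ has mean and variance at most $\varepsilon d$. By Chebyshev's inequality, $\theta(X),\theta(Y)\leq1/(\varepsilon d)$. Hence
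\[
\varphi_i(w)-\Sh_i(w)\geq1-2a/d-2/(\varepsilon d)=1-O(\varepsilon).
\]

\emph{The upper bound.} The condition $b=\lceil\lambda\rceil$ means $2^{(b-1)^2/2}<n\leq2^{b^2/2}$. This interval contains multiples of $b$ for every large $b$. Let $d=n/b$, $G=S_b\wr S_d$ and $\eta=2^{-b}/80\geq2^{-\lambda}/160$. By Lemma~\ref{reduce}, we must prove $|\varphi_i(v)-\Sh_i(v)|\leq1-\eta$ for $\varphi=m^G_\pi$ and a $G_i$-invariant simple game $v$. This is clear if $\eta\leq\varphi_i(v)\leq1-\eta$.

Put $\tau_t=\tau(i,T_t\setminus\{i\})$, so that $\Sh_i(v)=\int_0^1\Pr[\tau_t=1]\,dt$. For $j\notin P$, let $N_0(j,P)$ be the number of points of $P$ in the block of $j$. For $1\leq k\leq b$, let $N_k(j,P)$ be the number of other blocks containing at least $k$ points of $P$. Sorting the blocks by these intersection sizes, we see from (\ref{mono}) that
\begin{equation}\label{sort}
N_k(j,P)\leq N_k(j',P')\ \text{ for }0\leq k\leq b\quad\Longrightarrow\quad\tau(j,P)\leq\tau(j',P').
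\end{equation}
We also use \emph{duality}: replacing $v(S)$ by $1-v(\Omega\setminus S)$, reversing $\pi$ and complementing $T_t$ exchanges the types $0$ and $2$.

Suppose that $\varphi_i(v)>1-\eta$, so fewer than $\eta n$ players are non-pivotal. Consider the first $\lfloor4\eta n\rfloor+1$ players. Counting block by block, at least a quarter of them have fewer than $b/4$ predecessors in their own block. One such player $x$ is pivotal. For $P=P_\pi(x)$ we have
\[
N_0(x,P)<\frac b4,\qquad N_k(x,P)\leq\frac{4\eta n}{k}=\frac{bd}{20k}\,2^{-b}\quad(1\leq k\leq b).
\]
Let $|t-1/2|\leq1/b$. For large $b$ and $1\leq k\leq b$, a block contains exactly $k$ points of $T_t$ with probability at least $\binom bk(1/2-1/b)^b\geq\frac{b}{10k}2^{-b}$. So the binomial variable $N_k(i,T_t\setminus\{i\})$ has mean $\mu_k\geq\frac{b(d-1)}{10k}2^{-b}$, and $N_k(x,P)\leq\frac23\mu_k$. By Chebyshev's inequality, it is smaller than $N_k(x,P)$ with probability at most $9/\mu_k$. These probabilities sum to $O(b2^b/d)=o(1)$. Also $N_0(i,T_t\setminus\{i\})\geq b/4$ with probability $1-o(1)$.

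By (\ref{sort}), $\tau_t\geq1$ with probability $1-o(1)$, uniformly in these $t$. By duality, the same holds for $\tau_t\leq1$. Hence $\Sh_i(v)\geq(2-o(1))/b>\eta$, which settles this case.

Suppose that $\varphi_i(v)<\eta$. At most $\eta bd\leq d/3$ blocks contain a pivotal player. By duality, we may assume that at least $d/3$ blocks each contain at least $b/2$ players of type $0$. Let $z$ be the last player of type $0$. Then $N_k(z,P_\pi(z))\geq d/3-1\geq d/4$ for $1\leq k\leq b/2$. By (\ref{sort}), $\tau_t=0$ unless $T_t$ meets the block of $i$, or $|T_t|>d/4$, or $T_t$ has more than $b/2$ points in some block. For $t\leq2^{-b}/8$, these events have probabilities at most
\[
bt,\qquad 4bt,\qquad d\,2^bt^{b/2}\leq2^{-b/2},
\]
respectively, where we used Markov's inequality and $d\leq2^{b^2/2}$. All three tend to $0$. Therefore $\Sh_i(v)\leq1-(1-o(1))2^{-b}/8<1-\eta$, which settles the last case. $\square$
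\end{proof}

\section{Appendix}\label{appendix}
We now supply the group theory needed in Theorems~\ref{main} and~\ref{deviation}. We use the following known results.
\begin{itemize}
\item \emph{Mar\'oti's theorem}~\cite[Theorem~1.1]{Maroti}. A primitive group $G$ of degree $n$ has order less than $n^{1+\lfloor\log n\rfloor}$, or is a Mathieu group of degree at most $24$, or satisfies $(A_d)^r\leq G\leq S_d\wr S_r$. In the last case $S_d$ acts on $k$-subsets and the wreath product has the product action, of degree $n=\binom dk^r$.
\item \emph{Scott's lemma}~\cite[p.~328]{Scott}. If a subgroup of a finite direct product of nonabelian simple groups projects onto each factor, then it is a direct product of full diagonal subgroups, one for each part of a partition of the set of factors.
\item For $b\geq7$, every automorphism of $A_b$ is induced by $S_b$. Hence any two faithful actions of $A_b$ on $b$ points are equivalent.
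\end{itemize}
Throughout this section, $s$ is a positive integer and
\begin{equation}\label{range}
8s^2<n\leq2^{s-1}.
\end{equation}
This forces $s\geq11$. Note that a set $X$ of size $s^2$ with at most $n^s$ images has $\theta(X)\leq n^s2^{-s^2}\leq2^{-s}$.

\begin{lemma}\label{primitive}
Let $G$ be primitive of degree $n$ satisfying (\ref{range}), and suppose that $G$ does not contain $A_n$. There are disjoint nonempty sets $X,Y$ of size at most $4s^2$ with $\theta(X),\theta(Y)\leq2^{-s}$.
\end{lemma}
\begin{proof}
If $|G|\leq n^{4s}$, any two disjoint sets of size $4s^2$ will do. So assume $|G|>n^{4s}$. We are in the last case of Mar\'oti's theorem, with $1\leq k\leq d/2$ and $kr\geq2$. From $n=\binom dk^r$ we get $d^r\leq n$, $d^2\leq4n$ and $kr\leq\log n<s$. If $d<3s+k$, then $d+r\leq3s+kr<4s$ and $|G|\leq d^{dr}r^r\leq n^{d+r}$, contrary to the assumption. Hence $d\geq3s+k$.

View a player as a set of cells in a table with $r$ rows of length $d$, having $k$ cells in each row. Remove two cells from some player, leaving a set $K$. Choose $s$-sets of cells $I,I'$ in the row of the first removed cell, and an $s$-set $J$ in the row of the second, with $K,I,I',J$ pairwise disjoint. Put
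\[
X=\{K\cup\{x,y\}:x\in I,\ y\in J\},
\]
and define $Y$ in the same way from $I'$. These are disjoint sets of $s^2$ players.

An image $gX$ is determined by $gK,gI,gJ$. There are at most $n\binom{kr}2$ possibilities for $gK$. It determines the rows of $gI$ and $gJ$ up to order. So the number of images is at most
\[
2n\binom{kr}2\binom ds^2\leq\frac{ns^2(4n)^s}{(s!)^2}\leq n^s\,\frac{8^s}{((s-1)!)^2}\leq n^s,
\]
as $s\geq11$. The same holds for $Y$. $\square$
\end{proof}

\begin{theorem}\label{groups}
A transitive group $G$ of degree $n$ satisfying (\ref{range}) is hierarchical or has a disjoint separated pair of cost at most $8s^2$.
\end{theorem}
\begin{proof}
Fix $s$ and let $G$ be a counterexample of least degree. By Lemma~\ref{primitive}, $G$ is not primitive. By Lemma~\ref{lift}, every nontrivial invariant partition has more than $8s^2$ blocks, each of size more than $8s^2$. Choose such a partition $\Sigma$ with the least block size $b$, and let $\beta\in\Sigma$. By Lemma~\ref{lift} and the minimality of $n$, both $G^\Sigma$ and $G_\beta^\beta$ are hierarchical. The latter is primitive by the choice of $\Sigma$, so it contains $\Alt(\beta)$.

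Let $\gamma$ be $\Omega$ or a block of a nontrivial invariant partition. Call $\gamma$ an \emph{array} if it can be identified with the cells of a $c\times c'$ table, possibly with the diagonal removed, so that $G_\gamma$ acts by permuting rows and permuting columns, where $c,c'\geq3s$ and $cc'\leq2n$. An array contains two disjoint complete $s\times s$ subtables. Each has at most $\binom cs\binom{c'}s\leq(2n)^s/(s!)^2\leq n^s$ images under $G_\gamma$. So they form a separated pair for $G_\gamma^\gamma$, of cost less than $2s^2$. This contradicts the choice of $G$, directly if $\gamma=\Omega$ and by Lemma~\ref{lift} otherwise. It remains to find an array. Let $K$ be the kernel of the action of $G$ on $\Sigma$.

\emph{Suppose that $K\neq1$.} By transitivity, $K$ acts nontrivially on every block. On $\beta$ it induces a normal subgroup of $G_\beta^\beta$, which must contain $\Alt(\beta)$. So $N=[K,K]$ induces exactly the alternating group on every block. By Scott's lemma, $N=N_1\times\cdots\times N_e$, where the supports $\gamma_1,\ldots,\gamma_e$ of the factors partition $\Omega$ and are unions of blocks, and $N_u\cong A_b$ acts faithfully on every block in $\gamma_u$. Conjugation by $G$ permutes the simple factors $N_u$. So the $\gamma_u$ form an invariant partition, and each contains the same number $c$ of blocks of $\Sigma$.

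If $c=1$, then $G$ contains the alternating group of each block. As $G^\Sigma$ is hierarchical, so is $G$, a contradiction. Hence $c\geq2$. Call two points of $\gamma_u$ \emph{aligned} if they have the same stabilizer in $N_u$. The actions of $N_u$ on the blocks in $\gamma_u$ are equivalent, and distinct points of a block have distinct stabilizers. So each class of aligned points meets each of these blocks exactly once. The classes form a nontrivial invariant partition of $\Omega$, whence $c>8s^2$. Thus $\gamma_1$ is a $c\times b$ array, with the blocks as rows and the classes as columns.

\emph{Suppose that $K=1$.} Let $c$ be the first entry of the shape of $G^\Sigma$. Lemma~\ref{lift} gives $c>8s^2$. Let $\gamma\supseteq\beta$ be the union of the $c$ blocks of $\Sigma$ that make up one block of the first level of the hierarchy of $G^\Sigma$. Since $G\cong G^\Sigma$, the elements of $G$ that permute these $c$ blocks evenly and fix all other blocks form a group $A\cong A_c$, normal in $G_\gamma$. Its subgroup $A_\beta\cong A_{c-1}$ is simple and normal in $G_\beta$. So it induces on $\beta$ either the trivial group or $\Alt(\beta)$.

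In the first case, every $A$-orbit in $\gamma$ meets each of the $c$ blocks exactly once. These orbits are permuted by $G_\gamma$, so $\gamma$ is a $c\times b$ array.

In the second case $b=c-1$, and the action of $A_\beta$ on $\beta$ is equivalent to its action on the other $c-1$ blocks in $\gamma$. Each $x\in\beta$ therefore determines a unique block $\beta'\neq\beta$ in $\gamma$ with $A_x=A_\beta\cap A_{\beta'}$. The same holds for the other blocks in $\gamma$, by conjugation. The map $x\mapsto(\beta,\beta')$ is a bijection from $\gamma$ to the ordered pairs of distinct blocks in $\gamma$. It commutes with $G_\gamma$, because $G_\gamma$ normalizes $A$. So $\gamma$ is a $c\times c$ table without its diagonal, and $c^2\leq2c(c-1)\leq2n$. Again $\gamma$ is an array. $\square$
\end{proof}

\end{document}
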